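\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\overline{\sigma}}

\begin{document}
\title{Parallel Global and Local Optimization with the Fewest Replications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel Global and Local Optimization (PGLO) returns the design point with the best sample mean. Its convergence theorem requires normal noise with known variances, and a number of replications at each of the $N$ design points that outgrows $\log N$. We give a new allocation stage under which the returned value and solution converge almost surely for noise of unknown law with only a finite mean. We show that this guarantee is attainable if and only if the average number of replications per point diverges, however slowly. We also bound the cost on almost every sample path by that of a clairvoyant allocation, and find the exact critical budget for random search. With finite variance and a quadratic minimum, a bounded average suffices exactly when the dimension is at least three. Finally, we determine the minimax error of the best sample mean as a function of the budget and the number of design points.
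\end{abstract}

\noindent{\it Keywords:} Simulation optimization; global and local search; budget allocation; heavy-tailed noise; first passage times

\section{INTRODUCTION}

In simulation optimization, a continuous function $f$ on $\mathbb X=[0,1]^d$ is minimized from noisy evaluations. Many algorithms alternate between selecting design points and replicating them, and finally return the point with the smallest sample mean. This minimum is biased downwards, and each new point is another chance for a misleadingly low value. Replications remove the bias, but they take budget away from the search.

The PGLO framework of \citet{pglo} selects points by combining a Gaussian process (GP) model with parallel direct searches. Its main theorem states that the best sample mean converges to $f^*=\min f$ with probability one (w.p.1). The noise is assumed to be normal with known variances. In addition, \emph{every one} of the $N$ design points must receive $\kappa_N$ replications, where $\sum_N Ne^{-h\kappa_N}<\infty$ for all $h>0$. We call this requirement the replication floor. The summability condition is equivalent to $\kappa_N/\log N\to\infty$.

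Such floors are common. They appear in the predecessor of PGLO \citep{cglo}, in low-dispersion search \citep{ylv} and in adaptive search with resampling \citep{ap}. For random search with equal allocation and light-tailed noise, \citet{cg} identify $\log N$ replications per point as the boundary of consistency. Among later GP methods, \citet{gprs} obtain a rate when the variances are known. \citet{wxwn} remove the need to know the variances of normal noise, using logarithmically many replications at every point. The floor can be avoided by averaging over neighboring points \citep{sosa}, but the output is then no longer a sample mean at the returned solution. To our knowledge, the budget that the best sample mean itself requires has not been determined.

In this work, we determine it. Our allocation stage replicates only the current best point, until that point passes a test. Greedy allocation, and its analysis through running extremes and boundary crossing times, come from \citet{lfh}, who study selection among finitely many alternatives separated from the best by a fixed gap; see also \citet{bayati}. The test uses the median of means, as in \citet{bcl}. In our problem the alternatives arrive adaptively and without end, their gaps accumulate at zero, and the output must be accurate in all late iterations.

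Compared with the theorem of \citet{pglo}, this paper makes three contributions.
\begin{enumerate}
\item We prove convergence of both the value and the solution when the noise has only a finite mean (Theorem~\ref{t1}). The average number of replications per point may diverge arbitrarily slowly, and no allocation can guarantee convergence unless it diverges (Theorem~\ref{t2}). This is new even for normal noise with known variances.
\item We show that the allocation is efficient on individual problems (Theorem~\ref{t3}). For random search, its average cost per point converges to the least value that any convergent allocation can have (Corollary~\ref{c1}).
\item For a fixed budget, we give matching upper and lower bounds on the error, with no logarithmic gap (Theorem~\ref{t4}).
\end{enumerate}

Section~\ref{s2} gives the background and Section~\ref{s3} the algorithm. Section~\ref{s4} states the results, Section~\ref{s5} compares them with alternatives, and Section~\ref{s6} summarizes. All proofs are in the appendices.

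\section{Backgrounds and basics}\label{s2}

\subsection{Motivating example for replicating the current best}

Let $f\equiv0$ with standard normal noise. If each of $N$ points has $k$ replications, the best sample mean is about $-\sqrt{2\log N/k}$. An error of $\delta$ therefore costs about $2\delta^{-2}\log N$ replications per point. Suppose instead that each point is replicated only until its sample mean first exceeds $-\delta$. By Lemma~\ref{l2} below, the expected cost per point is of order $1/\delta$, whatever $N$ is.

This scheme cannot be run as it stands, since it uses $f^*$. For a general objective, its best sample mean may also belong to a poor point with few replications. We resolve both difficulties by making use of chance fluctuations. A few points stay slightly below their true means for a long run of replications. Such a point can be verified to be accurate, and any comparable point then needs replications only until it rises above this one.

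\subsection{Search stages of PGLO}

PGLO partitions $\mathbb X$ into regions $\mathbf D_1,\dots,\mathbf D_K$. The global stage chooses $q$ points, and each region containing one of them is \emph{selected}. The local stage chooses starting points in the selected regions and runs a direct search from each. There are $n_0\ge3$ initial points, and an iteration adds at most $n_{\max}$ more.

Let $\Psi(u,s)=\E(u+sZ)^+$ with $Z$ standard normal. The first global point, and the first starting point in a selected region $\mathbf D_k$, are chosen with the criteria
\[
gEI(x)=\frac{\Psi(u_g(x),\hat s_g(x))}{1+e^{n_a(x)/v-5}},\qquad mEI(x)=\Psi(u_k(x),\hat s_z(x)).
\]
Here $u_g$ and $u_k$ are incumbent values minus predictions, $n_a(x)$ counts the design points within distance $a$ of $x$, and $a,v>0$ are fixed.

Write $P_X(x)$ for the standard deviation at $x$ of a unit-variance GP given its exact values on $X$. Let $\gamma_{0,t}$ and $\gamma_{k,t}$ be the process standard deviations of the global and local models in iteration $t$. The model formulas of \citet{pglo} give
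\begin{equation}\label{sd}
\hat s_z=\gamma_{k,t}P_X,\qquad \gamma_{0,t}P_Y\le\hat s_g\le\gamma_{0,t},
\end{equation}
where $X$ is the design in $\mathbf D_k$ and $Y$ is the set of inducing points. These relations hold whichever positive numbers are substituted for the noise variances.

\subsection{Noise model and first passage times}

Let $x_1,x_2,\dots$ be the distinct design points in order of appearance.

\begin{assumption}\label{a1}
The function $f$ is continuous. The $k$th replication at $x_i$ is $f(x_i)+\sigma(x_i)\xi_{i,k}$, where $0<\us\le\sigma(x)\le\os<\infty$. The $\xi_{i,k}$ are independent copies of a variable $\xi$ with $\E\xi=0$ and $\E|\xi|=1$.
\end{assumption}

The condition $\E|\xi|=1$ is only a normalization, and the variance may be infinite. Write $\bar y_{i,k}$ and $\bar\xi_{i,k}$ for averages over the first $k$ replications at $x_i$. The point $x_i$ is determined by the algorithm's random seed and the noise sequences of $x_1,\dots,x_{i-1}$. The sequence $(\xi_{i,k})_k$ is independent of all of these.

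For a generic sequence with partial sums $S_k=k\bar\xi_k$, define
\[
\tau(\theta)=\min\{k\ge1:\bar\xi_k>-\theta\},\qquad m(\theta)=\E\tau(\theta),\qquad g(s)=\E|\bar\xi_{\lceil s\rceil}|.
\]
Let $\tau_i(\theta)$ be the corresponding time at $x_i$. Since $(\bar\xi_k)$ is a reverse martingale, $g$ decreases to zero.

\section{PGLO with Current-Best Allocation}\label{s3}

We keep the search stages and the output of PGLO, and replace its allocation stage. A new point receives one replication, and a search that revisits a point uses the stored data. With $q$ processors, a ``replication'' may be the average of a fixed batch run in parallel. Such averages again satisfy Assumption~\ref{a1} after rescaling, and budgets are then counted in batches.

At the end of iteration $t$, let $N_t$ be the number of design points, $M_t(x)$ the number of replications at $x$, and $T_t$ their total. The \emph{current best} $\hat x_t$ has the smallest sample mean $\bar y_t^*$ among all design points, with ties broken by index. The error is
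\[
\Err_t=\max\{|\bar y_t^*-f^*|,\ f(\hat x_t)-f^*\}.
\]

\subsection{Allocation Stage}

Choose nondecreasing integers $\omega_N\ge3$ with $\omega_N\to\infty$, and nonincreasing tolerances $\lambda_N>0$ with $\lambda_N\to0$. Put $\kappa_N=\lceil\omega_N\log N\rceil$.

Suppose there are $N$ points and $x_i$ has $k\ge\kappa_N$ replications. Form $b=\lceil\log(Nk)\rceil$ consecutive blocks of $\lfloor k/b\rfloor$ replications, and let $\hat\mu_{N,i,k}$ be a median of the block means. A point \emph{passes} if
\begin{equation}\label{test}
k\ge\kappa_N\quad\text{and}\quad\bar y_{i,k}\ge\hat\mu_{N,i,k}-\lambda_N.
\end{equation}
The second condition rejects sample means that are low because of a few outliers.

\begin{algorithm}[h]
\caption{PGLO with current-best allocation}\label{alg}
\begin{algorithmic}
\State \textit{Steps 1--2: (Initialization)} Evaluate the initial design and fit the model.
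\For{$t=1,2,\dots$}
\State \textit{Steps 3--4: (Search Stages)} Run the global and local search stages of PGLO.
\State \textit{Step 5: (Allocation Stage)}
\While{the current best does not pass \eqref{test}}
\State Give it one more replication and recompute the current best.
\EndWhile
\State \textit{Step 6: (Report)} Output $\hat x_t$ and $\bar y_t^*$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Allocation with a Fixed Budget}\label{fixed}

When the budget $T$ and the number of points $N\le T/2$ are fixed in advance, a random stopping time can replace the test. Choose a batch size $r\le T/(2N)$. Run the search until there are $N$ points, giving each one batch of $r$ replications. This leaves $R=\lfloor T/r\rfloor-N$ batches.

Draw $J$ uniformly from $\{0,\dots,R-1\}$, independently of the data. Allocate $J$ batches one after another, each to the point that is then the current best. Return the current best $\hat x$ and its sample mean $\bar y^*$, and denote their error by $\Err$. Each batch can be spread over as many as $r$ processors.

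\section{Convergence of the Algorithm}\label{s4}

The theorems apply to any search that fills the design space. Define the fill distance $h_N=\max_{x\in\mathbb X}\min_{i\le N}\|x-x_i\|$. Lemmas 1 and 2 of \citet{pglo} assert that $h_N\to0$ for PGLO. However, the upper bound on $mEI$ in their Appendix A.1 tends to a positive constant near a design point, while the argument needs it to tend to zero. We therefore prove density separately, under explicit conditions.

\begin{assumption}\label{a2}
(a) Each region is convex and contains an initial point and a closed ball of radius $2a$. It holds no more inducing points than design points. A direct search stays in its region.

(b) The first global point and the first starting point in each selected region attain at least half the supremum of their criteria. For these choices, $u_g$ and $u_k$ are truncated to a fixed interval $[-B,B]$. The correlations are Mat\'ern with smoothness $\nu$ and lengthscales in a fixed compact subset of $(0,\infty)^d$.

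(c) For these choices, $\inf_t\gamma_{0,t}>0$ and $\gamma_{k,t}\to\infty$ for $k\ge1$.
\end{assumption}

Enlarging the process variance to secure exploration follows \citet{bull}. The other starting points and the direct search method are arbitrary. Throughout, $c$ and $C$ are positive constants that may change from line to line.

\begin{lemma}\label{l1}
Under Assumption~\ref{a2}, $h_N\to0$ for every allocation and all observed values. If also $\gamma_{k,t}\ge t^{\nu/d}$ for $0\le k\le K$ and all $t$, then $h_N\le CN^{-1/d}$.
\end{lemma}

The second lemma collects random walk estimates of a classical kind.

\begin{lemma}\label{l2}
Let $\E\xi=0$, $0<\E|\xi|<\infty$ and $0<\theta\le1$.

(a) We have $\E|\xi|/(2\theta)\le m(\theta)<\infty$ and $\PP[\sup_k\bar\xi_k\le\theta]>0$.

(b) If $\E|\xi|^p<\infty$ with $1<p\le2$, then $\E(\tau(\theta)-1)^p\le C\theta^{-p}m(\theta)$ and $m(\theta)\le C\theta^{-p/(p-1)}$.

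(c) If $\E\xi^2<\infty$, then for $u\ge0$ and integers $\ell\ge1$,
\[
\E[\tau(-u)\wedge\ell]\le C(\sqrt\ell+u\ell),\qquad m(\theta)\le C/\theta,\qquad\PP[\sup_k\bar\xi_k\le\theta]\ge c\theta.
\]
The constants in (c) depend only on an upper bound for $\E\xi^2$ and a lower bound for $\E|\xi|$.
\end{lemma}

\begin{theorem}\label{t1}
Suppose that Assumption~\ref{a1} holds, with $\us=0$ allowed, and that $h_N\to0$ w.p.1.

(a) W.p.1, every allocation stage of Algorithm~\ref{alg} terminates, $\bar y_t^*\to f^*$ and $f(\hat x_t)\to f^*$.

(b) If $\xi$ is normal, both limits hold w.p.1 for any allocation with $M_t(\hat x_t)/\log N_t\to\infty$.
\end{theorem}

Given density, part (b) contains the theorem of \citet{pglo}: their floor is needed only at the returned point. Part (a) holds for all sequences $\omega_N,\lambda_N$ of Section~\ref{s3}. To bound the cost, we call these sequences \emph{slow} if, for large $N$,
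\begin{equation}\label{slow}
\begin{gathered}
\omega_{2N}\le2\omega_N,\qquad m(1/\omega_N)=N^{o(1)},\qquad g(\kappa_N)=o(\omega_N^{-1/2}),\\
\lambda_N\ge8e^8\,\os\,\{g(\omega_N/6)+\omega_N^{-1/2}\}.
\end{gathered}
\end{equation}
With finite variance, it is enough that $\omega_{2N}\le2\omega_N$, $\omega_N=N^{o(1)}$ and $\lambda_N\ge C\omega_N^{-1/2}$ for a large $C$. The following is our main result.

\begin{theorem}\label{t2}
Suppose that Assumption~\ref{a1} holds and that $h_N\to0$ w.p.1.

(a) Let $c_N\to\infty$ be arbitrary. There are slow sequences for which Algorithm~\ref{alg} satisfies
\[
\Err_t\to0\quad\text{and}\quad T_t=o(c_{N_t}N_t)\qquad\text{w.p.1}.
\]
They depend only on $(c_N)$ and the law of $\xi$. One choice, depending on $(c_N)$ alone, works for all laws having a finite moment of some order greater than one.

(b) If $\E\xi^2<\infty$, any slow sequences give $T_t=O(N_t\sqrt{\omega_{N_t}})$ w.p.1.

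(c) Conversely, let $f$ be constant and the allocation arbitrary. W.p.1, $\bar y_t^*\to f^*$ implies $T_t/N_t\to\infty$.
\end{theorem}

For the same $\kappa_N$, the replication floor costs at least $N\omega_N\log N$.

We next consider individual objectives. Let $\mathcal F(\alpha,L)$, with $\alpha,L>0$, consist of the continuous functions having a minimizer $x^*$ such that $f(x)-f^*\le L\|x-x^*\|^\alpha$ for all $x$. Define
\[
W_N(\delta)=\sum_{i\le N}\min\{k:\bar y_{i,k}>f^*-\delta\}.
\]
Any allocation to these points with error below $\delta$ uses at least $W_N(\delta)$ replications, even if it knows $f$ and all simulation outputs in advance.

\begin{theorem}\label{t3}
Suppose that Assumption~\ref{a1} holds, $f\in\mathcal F(\alpha,L)$, and $h_N\le N^{-1/d+o(1)}$ w.p.1. Run Algorithm~\ref{alg} with slow sequences. W.p.1, for all large $t$ and with $N=N_t$,
\[
\Err_t\le2\lambda_N,\qquad T_t\le W_N\bigl(\us\,\omega_N^{-1/2}/9\bigr)+2N^{2/3}.
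\]
\end{theorem}

With finite variance we may take $\lambda_N=C\omega_N^{-1/2}$. The algorithm then uses at most $1+o(1)$ times the replications that a clairvoyant allocation needs for an accuracy of the same order.

\begin{corollary}\label{c1}
Suppose that Assumption~\ref{a1} holds and $f\in\mathcal F(\alpha,L)$. Let the $x_i$ be independent draws from a density bounded above and away from zero. Put
\[
c^*=\E\min\{k:\bar y_{1,k}\ge f^*\}\in[1,\infty].
\]
W.p.1, any allocation with $\bar y_t^*\to f^*$ has $\liminf T_t/N_t\ge c^*$, and Step 5 with slow sequences gives $\Err_t\to0$ and $T_t/N_t\to c^*$. If $\E\xi^2<\infty$, then $c^*<\infty$ if and only if $\int_{\mathbb X}(f-f^*)^{-1}dx<\infty$. When $f(x)-f^*\asymp\|x-x^*\|^2$, this means $d\ge3$.
\end{corollary}

Finally, we turn to a fixed budget. Put
\[
\epsilon_p=N^{-\alpha/d}+(N/T)^{1-1/p},\qquad\epsilon_*=N^{-\alpha/d}+T^{-\alpha/(2\alpha+d)}+N/T.
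\]

\begin{theorem}\label{t4}
Suppose that Assumption~\ref{a1} holds, $f\in\mathcal F(\alpha,L)$ and $N\le T/2$. In (a) and (b), use the procedure of Section~\ref{fixed} with a search that guarantees $h_N\le CN^{-1/d}$.

(a) Replace $\E|\xi|=1$ by $\E|\xi|^p\le1$, where $1<p\le2$. With $r=\lfloor T/(2N)\rfloor$, we have $\E\Err\le C\epsilon_p$, uniformly over these laws.

(b) Fix a law with finite variance and take $r=\lfloor\min\{(\epsilon_*T/N)^2,T/(2N)\}\rfloor$. For every $\delta>0$ there is a $C$ such that $\PP[\Err>C\epsilon_*]\le\delta$.

(c) Let $\sigma(x)\equiv\os$. Consider any procedure that evaluates $N$ distinct points, uses at most $T$ replications and returns the best sample mean. Then $\PP[\Err\ge c\epsilon_p]\ge1/2$ for some $f\in\mathcal F(\alpha,L)$ and some law in (a). Under normal noise, $\PP[\Err\ge c\epsilon_*]\ge1/2$ for some $f\in\mathcal F(\alpha,L)$.

The constants do not depend on $N$, $T$ or $f$.
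\end{theorem}

\section{Comparison with Alternative Methods}\label{s5}

\subsection{Equal Allocation and Other Algorithms}

Under normal noise and a constant objective, equal allocation has error of order $\sqrt{N\log N/T}$. Theorem~\ref{t4} replaces this term by the optimal $N/T$. For
\[
T^{d/(2\alpha+d)}\le N\le T^{(\alpha+d)/(2\alpha+d)},
\]
the error is of order $T^{-\alpha/(2\alpha+d)}$, which no algorithm can improve (Appendix F.3). This rate is itself known to be attainable for sub-Gaussian noise, by running the policy of \citet{ab} on a grid. Here it is attained by the unmodified best sample mean, with only a finite variance.

For heavy tails, the gain is polynomial even after optimizing $N$. Let $\zeta=1-1/p$. The laws in Theorem~\ref{t4}(a) allow a negative outlier of order $T^{1/p}$ with probability $1/T$. Under equal allocation, it lowers a sample mean by order $NT^{-\zeta}$. Balancing this against $N^{-\alpha/d}$ gives $T^{-\alpha\zeta/(\alpha+d)}$, whereas our procedure attains $T^{-\alpha\zeta/(\alpha+d\zeta)}$.

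\subsection{Scope of the Results}

The budget lower bounds concern the best sample mean, which is the output of PGLO. Estimators that pool neighboring points are not subject to them, and can also exploit higher-order smoothness. We have not established density for PGLO with bounded process variances or Gaussian correlations. Theorems~\ref{t1} and~\ref{t2} apply to those versions whenever their designs are dense. The constants are not optimized, and we report no numerical experiments.

\section{Summary}\label{s6}

We replaced the replication floor of PGLO by a test at the current best point. The resulting algorithm converges under a finite mean alone. Divergence of the average number of replications is necessary and sufficient for a guarantee over all continuous objectives. The same allocation attains the exact critical budget for random search and, with a random stopping time, the minimax error for a fixed budget.

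\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma 1}

Section A.1 gives two bounds on $P_X$, of the type used for greedy kernel interpolation \citep{sh}. Section A.2 treats one region, and Section A.3 treats the selection of regions.

\subsection{Bounds on the kriging standard deviation}

The Mat\'ern reproducing kernel Hilbert space is $H^{\nu+d/2}(\mathbb R^d)$, with norms equivalent uniformly over the allowed lengthscales. Since $P_X(x)=\sup\{u(x):\|u\|\le1,\ u|_X=0\}$, we may fix the lengthscale at the cost of constant factors. A smooth bump of height one and radius $\delta\le1$ has norm at most $C\delta^{-\nu}$. Hence
\begin{equation}\label{plow}
P_X(x)\ge c\min\{1,\operatorname{dist}(x,X)\}^\nu.
\end{equation}

We claim that any $z_1,\dots,z_l\in\mathbb X$ satisfy
\begin{equation}\label{pup}
\min_{i\le l}P_{\{z_1,\dots,z_{i-1}\}}(z_i)\le Cl^{-\nu/d}.
\end{equation}
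For every $j\ge1$, there is a regular grid $G$ of at most $j$ points with $\sup_{\mathbb X}P_G\le Cj^{-\nu/d}$ \citep{ws}. Conditioning on $G$ splits the correlation matrix $\Gamma$ of the $z_i$ into a matrix of rank at most $j$ and a positive semidefinite matrix of trace at most $Clj^{-2\nu/d}$. By Weyl's inequality, the $2j$th largest eigenvalue of $\Gamma$ is at most $Clj^{-1-2\nu/d}$. The largest is at most $l$, so the $i$th is at most $Cli^{-1-2\nu/d}$ for every $i$. Using $l!\ge(l/e)^l$, we obtain
\[
\prod_{i\le l}P_{\{z_1,\dots,z_{i-1}\}}(z_i)^2=\det\Gamma\le(Cl^{-2\nu/d})^l,
\]
which proves \eqref{pup}.

\subsection{Fill distance within a region}

Let $\varrho_k(l)$ be the fill distance of the design in $\mathbf D_k$ after this region has been selected $l$ times. For $|u|\le B$, we have $|\Psi(u,s)-s/\sqrt{2\pi}|\le B$. By \eqref{sd}, \eqref{plow} and Assumption~\ref{a2}(b), the first starting point $z$ of each of these selections satisfies
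\[
P_X(z)\ge c\varrho_k(l)^\nu-C/\gamma_{k,t},
\]
where $X$ is the design in $\mathbf D_k$ at that time. Apply \eqref{pup} to the last $\lceil l/2\rceil$ of these points. Since $P_X$ decreases as $X$ grows,
\begin{equation}\label{local}
\varrho_k(l)^\nu\le C\Bigl(l^{-\nu/d}+\sup_{t\ge l/2}\gamma_{k,t}^{-1}\Bigr).
\end{equation}

For $x\in\mathbf D_k$, convexity shows that the part of $\mathbf D_k$ within distance $a/2$ of $x$ has volume at least $c$. Covering it by balls around design points gives
\begin{equation}\label{count}
n_a(x)\ge c\varrho_k(l)^{-d}\quad\text{whenever }\varrho_k(l)\le a/2.
\end{equation}

\subsection{Selection of the regions}

Let $N^{(k)}$ be the number of design points in $\mathbf D_k$ at the start of iteration $t$. Consider the ball of radius $a$ concentric with the ball in Assumption~\ref{a2}(a). It contains a point $x$ at distance at least $c(N^{(k)})^{-1/d}$ from all inducing points, and $n_a(x)\le N^{(k)}$. Comparing $x$ with the first global point $x^g$ gives
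\begin{equation}\label{global}
C\gamma_{0,t}e^{-n_a(x^g)/v}\ge gEI(x^g)\ge\tfrac14e^{-N^{(k)}/v}\,\Psi\bigl(-B,c\gamma_{0,t}(N^{(k)})^{-\nu/d}\bigr).
\end{equation}
The ratio $\Psi(-B,s)/s$ is positive and nondecreasing in $s$. So if some $N^{(k)}$ stays bounded, then $n_a(x^g)$ stays bounded. But some region contains $x^g$ infinitely often, and there $n_a(x^g)\to\infty$ by \eqref{local} and \eqref{count}. Thus every region is selected infinitely often, and \eqref{local} gives $h_N\to0$.

Now let $\gamma_{k,t}\ge t^{\nu/d}$ for all $k$. Since $N^{(k)}\le Ct$, the second argument of $\Psi$ in \eqref{global} is bounded below. Taking logarithms gives $n_a(x^g)\le CN^{(k)}$ for every $k$. In the first $t$ iterations, some region contains $x^g$ at least $t/K$ times. On the last such occasion, $n_a(x^g)\ge ct$ for large $t$, by \eqref{local} and \eqref{count}. Every region therefore holds at least $ct$ points and has been selected at least $(ct-n_0)/n_{\max}$ times. Now \eqref{local} and $N_t\le n_0+n_{\max}t$ give $h_N\le CN^{-1/d}$. \qed

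\section{Proof of Lemma 2}

Let $\tilde\tau(\theta)=\min\{k\ge1:\bar\xi_k\le-\theta\}$. We use two classical facts \citep[Chapter XII]{feller}. First, $m(\theta)<\infty$ for $\theta>0$. Second, for real $\theta$ and $0\le s<1$,
\begin{equation}\label{wh}
\Bigl(\sum_{k\ge0}s^k\PP[\tau(\theta)>k]\Bigr)\Bigl(\sum_{k\ge0}s^k\PP[\tilde\tau(\theta)>k]\Bigr)=\frac1{1-s}.
\end{equation}
Also, for martingale differences $D_k$ and $1<p\le2$, the inequalities of Doob and of \citet{vbe} give
\begin{equation}\label{mart}
\E\sup_n\Bigl|\sum_{k\le n}D_k\Bigr|^p\le C_p\sum_k\E|D_k|^p.
\end{equation}

(a) Write $\tau=\tau(\theta)$. Wald's identity gives $\theta m(\theta)=\E(S_\tau+\theta\tau)\ge\E(\xi+\theta)^+\ge\E|\xi|/2$. Next apply \eqref{wh} at $-\theta$, multiply by $1-s$ and let $s\uparrow1$. This gives
\begin{equation}\label{surv}
\PP[\sup_k\bar\xi_k\le\theta]=1/\E\tilde\tau(-\theta)\ge1/m^-(\theta)>0,
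\end{equation}
where $m^-$ is the function $m$ for $-\xi$.

(b) We have $\theta(\tau-1)\le|S_{\tau-1}|$. Applying \eqref{mart} to the walk stopped at $\tau$ proves the first bound. Jensen's inequality then gives $(m(\theta)-1)^p\le C\theta^{-p}m(\theta)$, which implies the second.

(c) Put $V=\E\xi^2$ and $n=\tilde\tau(-u)\wedge\ell$. Since $S_k^+$ is a submartingale, $\E S_n^+\ge\E|\xi|/2$. If $\tilde\tau(-u)\le\ell$, then $S_n^+\le un$. The complementary event has probability at most $\E n/\ell$, and $\E S_n^2=V\E n$. By the Cauchy--Schwarz inequality,
\[
\E|\xi|/2\le(u+\sqrt{V/\ell})\,\E n.
\]
Take $s=1-1/\ell$ in \eqref{wh}, so that $s^k\ge1/e$ for $k<\ell$. It follows that $\E[\tau(-u)\wedge\ell]\,\E n\le e^2\ell$. This proves the first bound.

For the second, note that $\tau(\theta)\le(\tau(0)\wedge\ell)+(\tau(\theta)-1)^2/\ell$. By the proof of (b),
\[
m(\theta)\le C\sqrt\ell+C_2Vm(\theta)/(\theta^2\ell).
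\]
The choice $\ell=\lceil2C_2V/\theta^2\rceil$ gives $m(\theta)\le C/\theta$. The third bound follows from \eqref{surv}. \qed

\section{Proof of Theorem 1}

\subsection{An upper bound for every allocation}

Under any allocation,
\[
\bar y_t^*\le U_{N_t},\qquad\text{where }U_N=\min_{i\le N}\sup_k\bar y_{i,k}.
\]
Fix $\delta\in(0,1]$. By density and continuity, infinitely many design points have $f(x_i)\le f^*+\delta$. Conditionally on the seed and the earlier noise sequences, each has the same positive probability that $\sup_k\bar\xi_{i,k}\le\delta$, by Lemma~\ref{l2}(a). W.p.1 one of them has this property. Letting $\delta\downarrow0$ gives $\lim_NU_N\le f^*$.

\subsection{Accuracy of the test}

Let $w=\min\{\omega_N,N\}\ge3$. The function $(\log N+1+\log k)/k$ decreases in $k$ and is at most $3/w$ at $k=w\log N$. For $k\ge\kappa_N$, the block size $s=\lfloor k/b\rfloor$ is therefore at least $w/6$.

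By Markov's inequality, a block mean of the $\xi_{i,k}$ exceeds $4e^8g(s)$ in absolute value with probability at most $1/(4e^8)$. The probability that at least half of the blocks do so is at most
\begin{equation}\label{momprob}
2^b(4e^8)^{-b/2}\le(Nk)^{-4}.
\end{equation}
This is summable over $N$, $i\le N$ and $k$. Hence, w.p.1, for all large $N$,
\begin{equation}\label{mom}
|\hat\mu_{N,i,k}-f(x_i)|\le\eta_N:=4e^8\os\,g(w/6)\qquad\text{for all }i\le N,\ k\ge\kappa_N.
\end{equation}
Note that $\eta_N\to0$.

\subsection{Proof of convergence}

For fixed $N$ and $i$, the block size diverges as $k\to\infty$. By \eqref{momprob} and the strong law, both $\hat\mu_{N,i,k}$ and $\bar y_{i,k}$ tend to $f(x_i)$. Each point therefore passes for all large $k$, so every allocation stage terminates. For large $t$, \eqref{test} and \eqref{mom} give
\begin{equation}\label{sandwich}
f^*\le f(\hat x_t)\le\bar y_t^*+\lambda_{N_t}+\eta_{N_t}.
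\end{equation}
Together with Section C.1, this proves (a).

For (b), fix $\delta>0$. The normal tail bound shows that $\sum_NN\sum_{k\ge A\log N}\PP[|\bar\xi_k|>\delta]<\infty$ for a large enough $A$. Thus, w.p.1, $f^*\le f(\hat x_t)\le\bar y_t^*+\os\delta$ for large $t$. Section C.1 again completes the proof. \qed

\section{Proof of Theorem 2}

In Sections D.1--D.3, the sequences are slow and $n$ runs through large powers of two. We consider the iterations with $N_t\le n$, and write
\[
\kappa=\kappa_n,\qquad\theta=\tfrac16\omega_n^{-1/2}.
\]
By \eqref{slow} and Lemma~\ref{l2}(a), $\omega_n$, $\kappa$ and $1/\theta$ are all $n^{o(1)}$. Also, $\eta_N\le\lambda_N/2$ for large $N$.

\subsection{A cap on the replications at each point}

Define $\rho_i=\min\{k\ge\kappa:\bar\xi_{i,k}\ge-\lambda_n/(2\os)\}$. The $\kappa$th strict ascending ladder epoch of the walk $k\bar\xi_{i,k}+k/\omega_n$ satisfies both conditions. Therefore
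\begin{equation}\label{rho}
\E\rho_i\le\kappa\,m(1/\omega_n)=n^{o(1)}.
\end{equation}
We claim that w.p.1, for all large $n$,
\begin{equation}\label{cap}
M_t(x_i)\le\rho_i\qquad\text{whenever }i\le N_t\le n.
\end{equation}
Choose a random $N_0$ such that \eqref{mom} and $\eta_N\le\lambda_N/2$ hold for all $N\ge N_0$. Let $n$ be so large that $\kappa$ exceeds the number of replications made while there were fewer than $N_0$ points. Suppose that $x_i$ has exactly $k=\rho_i$ replications when there are $N\le n$ points. Then $N\ge N_0$, $k\ge\kappa_N$, and
\[
\bar y_{i,k}\ge f(x_i)-\lambda_n/2\ge f(x_i)-\lambda_N/2\ge\hat\mu_{N,i,k}-\lambda_N.
\]
The point passes, so it is not replicated. This proves \eqref{cap}.

\subsection{Points that stay below their means}

Call $x_i$ an \emph{anchor} if
\[
\max_{k\le\kappa}\bar\xi_{i,k}\le-2\theta\quad\text{and}\quad\bar\xi_{i,\kappa}\ge-4\theta.
\]
An anchor has $\rho_i=\kappa$, by \eqref{slow}. In view of \eqref{cap}, its sample mean never exceeds $f(x_i)-2\us\theta$ in the iterations considered. Only the current best is replicated. Consequently, if $x_j$ is an anchor and $j<i\le N_t\le n$, then
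\begin{equation}\label{shield}
M_t(x_i)\le\min\{k:\bar y_{i,k}>f(x_j)-2\us\theta\}.
\end{equation}

We next show that the probability $\pi_n$ of being an anchor satisfies
\begin{equation}\label{anchor}
\pi_n\ge n^{-1/3}\qquad\text{for large }n.
\end{equation}
Let $\beta=\PP[\xi<0]\in(0,1)$ and $s=6\theta\beta<1$. Independently for each $k\le\kappa$, and with probability $s$, replace $\xi_k$ by a fresh copy conditioned to be negative. Such a copy has mean $-1/(2\beta)$. Let $\mathbb Q$ be the law of the modified sample.

The number of replacements is binomial with mean $s\kappa\to\infty$. By the weak law, the replacements change the sample mean by $-3\theta(1+o_P(1))$. The original sample mean is $o_P(\theta)$, because $g(\kappa)=o(\theta)$. Thus the event $H=\{-4\theta\le\bar\xi_\kappa\le-2\theta\}$ has $\mathbb Q(H)\to1$.

The likelihood ratio of one coordinate is $1-s+s\mathbf 1\{\xi<0\}/\beta$. Its second moment is $1+36\theta^2\beta(1-\beta)\le1+9\theta^2$. The Cauchy--Schwarz inequality gives
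\[
\mathbb Q(H)^2\le\PP(H)(1+9\theta^2)^\kappa\le2n^{1/4}\PP(H).
\]
Finally, we use the cyclic argument of \citet{spitzer}. Rotate the sample so that it starts just after an index maximizing $S_k-k\bar\xi_\kappa$. All its partial means are then at most $\bar\xi_\kappa$. The $\kappa$ rotations have the same law and preserve $H$. Hence $\pi_n\ge\PP(H)/\kappa$, which proves \eqref{anchor}.

\subsection{The total number of replications}

Partition the range of $f$ into $n^{o(1)}$ intervals of length at most $\us\theta$. Call $i\le n$ \emph{early} if no anchor $x_j$ with $j<i$ has its objective value in the same interval as $f(x_i)$. Whether $i$ is early is independent of the noise sequence at $x_i$. Each interval has at most one early anchor, so
\[
\pi_n\,\E\#\{i\le n:i\text{ early}\}\le n^{o(1)}.
\]
By \eqref{rho}, \eqref{anchor} and the same independence, $\E\sum_{i\text{ early}}\rho_i\le n^{1/3+o(1)}$. Markov's inequality and the Borel--Cantelli lemma along powers of two show that, w.p.1, this sum is eventually at most $\sqrt n$.

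If $i$ is not early, \eqref{shield} gives $M_t(x_i)\le\tau_i(\theta')$ with $\theta'=\us\theta/\os$. Thus, w.p.1, for large $n$ and $n/2<N_t\le n$,
\begin{equation}\label{total}
T_t\le\sqrt n+\sum_{i\le N_t}\tau_i(\theta').
\end{equation}

If $\E\xi^2<\infty$, Lemma~\ref{l2} shows that $\tau(\theta')$ has mean at most $C\sqrt{\omega_n}$ and variance at most $n^{o(1)}$. By Chebyshev's inequality and Borel--Cantelli, $\sum_{i\le n}\tau_i(\theta')\le Cn\sqrt{\omega_n}$ eventually. Since $\omega_n\le2\omega_{N_t}$, this proves (b).

For a general law, the maximal inequality for averages gives
\[
\PP\Bigl[\sup_N\frac1N\sum_{i\le N}\tau_i(1/j)>j^2m(1/j)\Bigr]\le j^{-2}.
\]
W.p.1, only finitely many of these events occur. For large $n$, we have $\theta'\ge1/\omega_{N_t}$. So \eqref{total} yields, for large $t$ and $N=N_t$,
\begin{equation}\label{general}
T_t\le\sqrt{2N}+N\omega_N^2m(1/\omega_N).
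\end{equation}

\subsection{Choice of the sequences}

Let $\omega_N$ start at $3$ and increase by one at indices that at least double each time. Delay each increase to a value $j$ until an index from which on
\begin{equation}\label{choice}
j^3m(1/j)\le\min\{c_N,\log N\}\quad\text{and}\quad j\,g(\log N)\le1.
\end{equation}
Put $\lambda_N=\{g(\omega_N/6)+\omega_N^{-1/2}\}^{1/2}$. These sequences are slow. Now \eqref{general} gives $T_t=o(c_{N_t}N_t)$, and Theorem~\ref{t1} gives $\Err_t\to0$.

For a choice that does not depend on the law, require instead $e^j\le\min\{c_N,\log N\}$, and put $\lambda_N=1/\log\omega_N$. Suppose that $\E|\xi|^p<\infty$ for some $p\in(1,2]$. Then $g(s)\le Cs^{-(1-1/p)}$ by \eqref{mart}, and $m(1/j)\le Cj^{p/(p-1)}$ by Lemma~\ref{l2}(b). So \eqref{choice} holds for large $j$, and the sequences are again slow. This proves (a).

\subsection{Necessity}

Let $f$ be constant and $0<\delta\le\us$. If $\bar y_t^*>f^*-\delta$, then $T_t\ge\sum_{i\le N_t}\tau_i(\delta/\us)$. On the event $\bar y_t^*\to f^*$, the strong law and Lemma~\ref{l2}(a) give $\liminf T_t/N_t\ge\us/(2\delta)$ w.p.1. Letting $\delta\downarrow0$ along a sequence proves (c). \qed

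\section{Proofs of Theorem 3 and Corollary 1}

\subsection{Proof of the pathwise bounds}

Keep the notation of Appendix D. Call a point \emph{near} if $f(x_i)\le f^*+\us\theta$. All points within distance $(\us\theta/L)^{1/\alpha}=n^{-o(1)}$ of $x^*$ are near. By the fill distance bound and a volume comparison, w.p.1 at least $n^{2/5}$ of the first $\lfloor\sqrt n\rfloor$ points are near, for large $n$.

By \eqref{anchor}, the probability that none of the first $\lceil n^{2/5}\rceil$ near points is an anchor is at most $\exp(-n^{1/15})$. So w.p.1, for large $n$, there is a near anchor $x_j$ with $j\le\sqrt n$.

Let $n/2<N_t\le n$. This anchor gives $\bar y_t^*\le f^*-\us\theta$. With \eqref{sandwich}, it follows that $\Err_t\le\lambda_{N_t}+\eta_{N_t}\le2\lambda_{N_t}$. Also, \eqref{cap} and \eqref{shield} give
\[
T_t\le\sum_{i\le\sqrt n}\rho_i+W_{N_t}(\us\theta).
\]
By \eqref{rho}, Markov's inequality and Borel--Cantelli, the first sum is eventually at most $n^{2/3}\le2N_t^{2/3}$. Finally, $W_N$ is nonincreasing, and $\omega_n\le2\omega_{N_t}$ gives $\theta\ge\omega_{N_t}^{-1/2}/9$. \qed

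\subsection{Proof of the critical budget}

The summands of $W_N(\delta)$ are now independent and identically distributed. As $\delta\downarrow0$, they increase to $\tau_i^*=\min\{k:\bar y_{i,k}\ge f^*\}$. If $\bar y_t^*\to f^*$, then for every $\delta>0$ we eventually have $T_t\ge W_{N_t}(\delta)$. The strong law and monotone convergence give $\liminf T_t/N_t\ge c^*$.

A union bound over a grid of cubes gives $h_N=O((\log N/N)^{1/d})$ w.p.1. Theorem~\ref{t3} therefore applies, and gives $\Err_t\to0$ and $T_t\le\sum_{i\le N_t}\tau_i^*+o(N_t)$. Hence $T_t/N_t\to c^*$.

With finite variance, Lemma~\ref{l2} and the monotonicity of $m$ give $m(\theta)\asymp1+1/\theta$ for all $\theta>0$. The integral criterion now follows from
\[
c^*=\lim_{\delta\downarrow0}\E\,m\bigl((f(x_1)-f^*+\delta)/\sigma(x_1)\bigr).
\]
The function $\|x-x^*\|^{-2}$ is integrable on $\mathbb X$ exactly when $d\ge3$. \qed

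\section{Proof of Theorem 4}

\subsection{A bound at the random stopping time}

In Sections F.1 and F.2, counts and the quantity $U_N$ refer to batches. Let $Z$ be the average of $r$ copies of $\xi$, and let $S_{i,k}$ be the sum of the first $k$ such averages at $x_i$. By \eqref{mart}, $\E|Z|^p\le Cr^{1-p}$. Note that $R\ge N$ and $R\ge T/(4r)$.

Imagine that all $R$ remaining batches are allocated, and let $M_i$ be the final count at $x_i$. Label each step by the index $i$ of the current best and its count $k$ just before the step. The labels are exactly the $R$ pairs with $1\le k<M_i$. The returned pair $(\hat\imath,\hat k)$ is uniform among them.

In chronological order, the noise sum at each point is a martingale. Thus \eqref{mart} gives
\[
\E\sum_i\max_{k\le M_i}|S_{i,k}|^p\le Cr^{1-p}(N+R).
\]
Since $\sum_{k\ge\ell}k^{-p}\le C\ell^{1-p}$, every integer $\ell\ge1$ satisfies
\begin{equation}\label{random}
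\E\bigl[|\bar y^*-f(\hat x)|^p;\ \hat k\ge\ell\bigr]\le\frac{\os^p}R\,\E\sum_i\sum_{\ell\le k<M_i}\frac{|S_{i,k}|^p}{k^p}\le C(r\ell)^{1-p}.
\end{equation}
From $\bar y^*\le U_N$ and $f(\hat x)\ge f^*$, we also have
\begin{equation}\label{split}
\Err\le(U_N-f^*)^++|\bar y^*-f(\hat x)|.
\end{equation}

Consider the first design point within distance $CN^{-1/d}$ of $x^*$. Its noise sequence has the original law. Doob's inequality for reverse martingales bounds the expected supremum of its absolute noise averages by $Cr^{-(1-1/p)}$. Using \eqref{split}, and \eqref{random} with $\ell=1$, we conclude that
\begin{equation}\label{mean}
\E\Err\le C\bigl(N^{-\alpha/d}+r^{-(1-1/p)}\bigr)\qquad\text{for }1\le r\le T/(2N).
\end{equation}
This proves (a).

\subsection{The bound for finite variance}

Write $\epsilon=\epsilon_*$ and $u=\epsilon\sqrt r$. Let $A\ge3$ be a large constant, on which $c$ and $C$ below do not depend. If $u>1/A$, then \eqref{mean} with $p=2$ gives $\E\Err\le CA\epsilon$, and Markov's inequality suffices.

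Suppose now that $u\le1/A$. The minimum defining $r$ is then attained by its first entry, since otherwise $u^2\ge1/8$. Hence
\[
\tfrac12(\epsilon T/N)^2\le r\le(\epsilon T/N)^2.
\]
We apply Lemma~\ref{l2}(c) to $\sqrt rZ$. Its constants are uniform in $r$: the variance is fixed, and $\inf_r\E|\sqrt rZ|>0$ by the central limit theorem.

For large $A$, the ball around $x^*$ of radius $(A\epsilon)^{1/\alpha}\le1$ contains at least $cN(A\epsilon)^{d/\alpha}$ design points. Each has conditional probability at least $cu$ that $\sup_kS_{i,k}/k\le\epsilon$. Moreover, $N\epsilon^{d/\alpha}u\ge T\epsilon^{2+d/\alpha}/2\ge1/2$. Therefore, except with probability $\exp(-cA^{d/\alpha})$,
\begin{equation}\label{level}
U_N\le f^*+(LA+\os)\epsilon.
\end{equation}

On this event, $x_i$ receives another batch only while $\sqrt rS_{i,k}/k\le CAu$. Take $\ell=\lceil(Au)^{-2}\rceil\le2(Au)^{-2}$. Counting the steps with $k<\ell$ by Lemma~\ref{l2}(c), we obtain
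\[
\PP[\hat k<\ell\text{ and \eqref{level} holds}]\le\frac{CN(\sqrt\ell+Au\ell)}R\le\frac{CN\sqrt r}{A\epsilon T}\le\frac CA.
\]
By \eqref{random} with $p=2$,
\[
\PP[\hat k\ge\ell,\ |\bar y^*-f(\hat x)|>A^2\epsilon]\le C/A^2.
\]
Now \eqref{split} gives $\Err\le CA^2\epsilon$, except with probability $C/A+\exp(-cA^{d/\alpha})$. Choosing $A$ large proves (b).

\subsection{Lower bounds}

It is enough to treat each term of $\epsilon_p$ and $\epsilon_*$ separately. The first two arguments are standard. They use the functions $f_z(x)=-L(h^\alpha-\|x-z\|^\alpha)^+$, which belong to $\mathcal F(\alpha,L)$.

\emph{The term $N^{-\alpha/d}$.} Place $2N$ disjoint balls of radius $h=cN^{-1/d}$ in $\mathbb X$. Under $f\equiv0$, one of them, with center $z$, is never visited with probability at least $1/2$. This event has the same probability under $f_z$, and on it $f_z(\hat x)-\min f_z=Lh^\alpha$.

\emph{The term $T^{-\alpha/(2\alpha+d)}$.} Let the noise be normal. Place $l\ge\max\{16,ch^{-d}\}$ disjoint balls of radius $h=c_1T^{-1/(2\alpha+d)}$ in $\mathbb X$. Under $f\equiv0$, some ball receives at most $4T/l$ replications in expectation and contains $\hat x$ with probability at most $1/4$. Let $z$ be its center. The Kullback--Leibler divergence between the runs under $0$ and $f_z$ is at most $CTh^{2\alpha+d}$, which is below $1/8$ for small $c_1$. By Pinsker's inequality, under $f_z$ the point $\hat x$ misses the ball with probability at least $1/2$. This argument applies to any algorithm.

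\emph{The term $N/T$.} If $N<10\sqrt T$, the preceding term dominates it up to a constant. Otherwise, let $f\equiv0$ with normal noise of standard deviation $s$. At each point, take the negative part of the sum of its observations, and let $\Lambda$ be the total over all points.

By Jensen's inequality, each replication increases $\Lambda$ in conditional expectation. At a new point the expected increase is $s/\sqrt{2\pi}$. Every increment has second moment at most $s^2$. The final $\Lambda$ is therefore at least $Ns/\sqrt{2\pi}$ plus a centered martingale term of variance at most $s^2T$. By Chebyshev's inequality, $\Lambda\ge Ns/6$ with probability at least $3/4$. Since $\Lambda\le T|\bar y^*|$, the bound follows.

\emph{The term $(N/T)^{1-1/p}$.} Let $f\equiv0$, $\beta=N/(2T)$ and $w=\beta^{1-1/p}/2$. Let $\xi=w(1-\beta)/\beta$ with probability $\beta$, and $\xi=-w$ otherwise. Then $\E\xi=0$ and $\E|\xi|^p\le1$. The expected number of positive observations is at most $N/2$. With probability at least $1/2$ there are fewer than $N$ of them, so some point has none. In that case $\bar y^*=-\os w$. This proves (c). \qed

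\end{document}
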